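# Economic lot-sizing with remanufacturing option and quantity discounts: A sharp complexity threshold

Claude

*Autonomous unpublished manuscript*

**Abstract** In lot-sizing with remanufacturing, demand is met by making new items or by restoring returned ones. The problem is known to be polynomially solvable when costs are time invariant, both production costs consist of a set-up and a linear term, and the holding rate $h^r$ of returns is at least the holding rate $h^m$ of serviceable items. We ask how large a quantity discount on remanufacturing this case can bear. We let the remanufacturing cost be concave, with a marginal cost that falls by at most $\delta$, and keep the other assumptions. For fixed rates $h^r\ge h^m>0$, the problem is polynomially solvable if $\delta\le\max\{h^r+h^m,\,2(h^r-h^m)\}$. It is NP-hard for every larger $\delta$, even with a single price break. We also give a fully polynomial time approximation scheme (FPTAS) for time dependent, nondecreasing concave production costs, provided that holding a return always costs at least a fixed positive fraction of holding a serviceable item.

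**Keywords** Lot-sizing; Remanufacturing; Concave costs; Complexity; Approximation schemes

## 1 Introduction

A firm that takes back used products has two ways to serve its customers. It can manufacture new items, or it can remanufacture items that have been returned. Demands and returns are known for each period of a finite horizon. Returns wait in one inventory and finished, or serviceable, items wait in another. The firm seeks the lot sizes that minimize production and holding costs. Large remanufacturing lots may be cheaper at the margin than small ones, for instance when a few items are repaired by hand and many are sent through a line. We study what such a discount does to the complexity of the problem.

Without returns, the problem was solved by Wagner and Whitin [12], and its capacitated version has an FPTAS [11]. With returns, linear costs lead to a network flow problem and concave costs to an NP-hard one [4]. In a model that also allows disposal, hardness persists for time invariant concave costs [13]. Separate set-ups with linear variable costs are already enough for NP-hardness [10], even if the costs are time invariant [7], whereas a joint set-up with time invariant costs is tractable [9]. Structural properties and heuristics for separate set-ups appear in [5], and a pseudo-polynomial algorithm in [8].

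The closest work is that of Arulselvan, Akartunalı and van den Heuvel [2]. They show that the general problem has no FPTAS unless P=NP. They also give an $O(T^6)$ algorithm for $T$ periods under three assumptions: costs are time invariant, each production cost is a set-up plus a linear term, and $h^r\ge h^m$. The complexity under general concave costs is left open there.

We ask a quantitative question: *by how much may the marginal remanufacturing cost fall before this special case becomes hard?* For $h^r\ge h^m>0$ the answer is

$$\Delta^*:=\max\{h^r+h^m,\;2(h^r-h^m)\}.$$

In particular, the concave case left open in [2] is NP-hard.

The two terms have an informal explanation. A spare unit of stock allows one return to wait, and so to move from a small, expensive lot to a large, cheap one. This can be repeated every two periods, during which the spare unit costs $h^r+h^m$ to hold. For such moves to couple the stock levels before and after a manufacturing lot, a return has to wait for two periods, at an extra cost of $2(h^r-h^m)$. Hardness appears when the discount pays for both.

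Section 2 fixes the model, and Section 3 proves hardness above $\Delta^*$. Section 4 gives a polynomial algorithm up to and including $\Delta^*$. It also gives an FPTAS whenever $h_t^r\ge\rho h_t^m$ in all periods, for a fixed $\rho>0$. Thus the inapproximability result of [2] depends on returns being almost free to store in some periods.

## 2 Problem description

An instance of the economic lot-sizing problem with remanufacturing option (ELSR) has nonnegative integer demands $D_t$ and returns $R_t$ for $t\in[T]:=\{1,\dots,T\}$. A plan manufactures $x_t$ items and remanufactures $y_t$ items in period $t$. A positive $x_t$ or $y_t$ is called a *lot*.

Let $\mathcal D_t,\mathcal R_t,X_t,Y_t$ be the sums of $D,R,x,y$ over the first $t$ periods, all equal to zero for $t=0$. With return inventory $p_t$ and serviceable inventory $q_t$, the problem is

$$\min\ \sum_{t=1}^T\big(f_t^m(x_t)+f_t^r(y_t)+h_t^mq_t+h_t^rp_t\big)\tag{ELSR}$$

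$$p_t=\mathcal R_t-Y_t\ge0,\qquad q_t=X_t+Y_t-\mathcal D_t\ge0,\qquad x_t,y_t\ge0\qquad(t\in[T]).$$

As in [2], stock may be left over after period $T$. Holding rates are nonnegative. Production costs are nondecreasing and concave, vanish at zero, and can be evaluated in polynomial time. A jump at zero represents a set-up. We write $v^+=\max\{v,0\}$.

Except in Lemma 5 and Section 4.3, costs are time invariant and $h^r\ge h^m$. Put $h=h^m$ and $\eta=h^r-h^m$, so that $\Delta^*=\max\{\eta+2h,\,2\eta\}$. Since $p_t+q_t=X_t+\mathcal R_t-\mathcal D_t$, the objective differs by a constant from

$$\sum_{t=1}^T\big(f^m(x_t)+hX_t+f^r(y_t)+\eta p_t\big).\tag{1}$$

**Definition 1** The *discount* $\Delta$ of $f^r$ is the supremum minus the infimum of its right derivative on $(0,\infty)$.

A set-up plus a linear term has discount zero. In general, moving $\epsilon$ units from one remanufacturing lot to another raises the production cost by at most $\Delta\epsilon$.

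## 3 Complexity

**Theorem 1** *Fix rationals $h^r\ge h^m>0$ and $\delta>\Delta^*$. There is a rational $\Delta\le\delta$ such that ELSR is NP-hard with these holding rates and the time invariant costs $f^m(x)=K$ for $x>0$ and $f^r(y)=\Delta\min\{y,y_0\}$. Here $K$ and $y_0$ are part of the input.*

We first choose $\Delta$. For a positive integer $Q$, the numbers $\eta+(hP+\eta)/(Q+1)$ with $P$ an integer are spaced $h/(Q+1)$ apart. For large $Q$, one of them lies in $[(\Delta^*+\delta)/2,\,\delta]$. Call it $\Delta$, and put $a=\Delta-\eta$ and $g=\Delta-2\eta$. Taking $Q$ large enough, we obtain

$$a>2h,\qquad 0<g\le a,\qquad hP=Qa+g,\qquad Q(a-2h)\ge6h.\tag{2}$$

In particular $P>2Q+6$. All these numbers are constants.

We use rational quantities and $y_0=4$. Multiplying all quantities, $y_0$ and $K$ by a common denominator gives an equivalent integer instance.

The instance is a concatenation of *idle periods*, which have no demand and no returns, and *blocks* of two kinds. Let $G$ be a large number.

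- Block $A(\alpha;r)$ has one period with demand $\alpha$ and returns $r$. It ends with a *reset period* with demand $G+r$ and returns $G+\alpha$.
- Block $B(\alpha,\beta;r_1,r_2)$ has two periods with demands $\alpha,\ \beta-\alpha$ and returns $r_1,\ r_2$. It ends with a reset period with demand $G+r_1+r_2$ and returns $G+\beta$.

For a block starting in period $t$, let $u_1=\alpha-X_t$, and for type $B$ also let $u_2=\beta-X_{t+1}$. Put $b=4-2\eta/a\in(2,4]$. Each block has a condition and a nonnegative penalty:

| Block | Condition | Penalty |
|---|---|---|
| $A(\alpha;r)$ with $r\le4$ | $u_1\le r$ | $a\,u_1^+$ |
| $A(\alpha;6)$ | $u_1\le6$ | $a\min\{u_1^+,b\}$ |
| $B(\alpha,\beta;r_1,r_2)$ with $r_1+r_2\le4$ | $u_1\le r_1$ and $u_2\le r_1+r_2$ | $g\max\{u_1,u_2,0\}+\eta(u_2-r_1)^+$ |

**Lemma 1** *Fix manufacturing quantities with $X_T\le G-4$. They extend to a feasible plan if and only if all block conditions hold. The least value of $\sum_t(f^r(y_t)+\eta p_t)$ is then the sum of the penalties plus a number independent of $X$ and $G$.*

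*Proof.* In a reset period $t$ we have $\mathcal D_t=\mathcal R_t$. Hence
$$y_t\ge\mathcal D_t-X_t-\mathcal R_{t-1}\ge G-X_T\ge4,$$
and this lot costs $4\Delta$ whatever its size. Replacing $Y_s$ by $\max\{Y_s,\mathcal R_t\}$ for $s\ge t$ enlarges no later lot and no return inventory. We may therefore assume that every reset period empties the return inventory. Each block then starts with $Y=\mathcal R=\mathcal D$, and the blocks can be optimized separately.

In $A(\alpha;r)$ we choose the first quantity $y\in[u_1^+,r]$. Up to a constant, it costs
$$f^r(y)-\eta y=\min\{ay,\ 4\Delta-\eta y\}.$$
The minimum is $au_1^+$ if $r\le4$. For $r=6$ it is $\min\{au_1^+,\,4\Delta-6\eta\}$, and $4\Delta-6\eta=ab$.

In a block of type $B$ we choose $y\in[u_1^+,r_1]$ and $y'\ge0$ with $u_2\le y+y'\le r_1+r_2$. Up to a constant, they cost $gy+ay'$. Since $0<g\le a=g+\eta$, it is best to take $y+y'=\max\{u_1,u_2,0\}$ and $y'=(u_2-r_1)^+$. $\square$

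*Proof of Theorem 1.* We reduce from SUBSET SUM [3]. Given positive numbers $w_1,\dots,w_n$ and $0\le W\le\sum_iw_i$, it asks whether some subset sums to $W$. We scale the numbers so that $\sum_iw_i=\sigma$, where $\sigma=\min\{\epsilon,1/T\}$.

Here $\epsilon\in(0,\frac14]$ is a rational constant, small enough for the finitely many requirements below. It depends only on the constants in (2). The horizon $T$ will be chosen independently of $\sigma$.

*The instance.* For each $i\in[n]$ in turn, there is a *gadget* of $P+3$ periods followed by a *corridor* of $\ell$ periods. Number the periods of gadget $i$ from $0$ to $P+2$, and put
$$\lambda=i-1,\qquad\theta_i=\frac{1-w_i}2+\frac{\eta\sigma}g.$$
For small $\epsilon$ we have $\theta_i\in[\frac14,\frac34]$. The gadget contains the blocks below, and its other periods are idle. The last two columns are explained later.

| First period | Block | Early | Late |
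|---|---|---|---|
| $0$ | $B(\lambda+\sigma-w_i,\ \lambda+1+\sigma;\ 2\sigma,2)$ | $g\max\{\sigma-w_i-z,\ \sigma-z'\}$ | $a(1+\sigma-z)-2\eta\sigma$ |
| each of $3,5,\dots,2Q-1$ | $A(\lambda+2;\ 4)$ | $a(1-z')$ | $a(2-z)$ |
| $2Q+1$ | $A(\lambda+1+b-\frac g{2a};\ 6)$ | $ab-\frac g2-az'$ | $ab$ |
| $2Q+3$ | $B(\lambda+\theta_i,\ \lambda+\theta_i;\ 1,0)$ | $0$ | $g(\theta_i-z)$ |
| $P$ | $B(\lambda+\sigma,\ \lambda+1+\sigma;\ 2\sigma,0)$ | $g(\sigma-z')$ | $g\max\{\sigma-z,\ \sigma-z'\}$ |

Write $a/h=P_0/Q_0$ with positive integers $P_0,Q_0$. For an integer $j\ge0$ to be chosen, let $\ell=P-3+jP_0$ and $N=Q+jQ_0$. By (2),
$$\ell\ge2N,\qquad h\ell-aN=g-3h.\tag{3}$$
Corridor $i<n$ contains $N$ blocks $A(i+\sigma;2\sigma)$. Corridor $n$ starts with the block $A(n+W;0)$. All other corridor periods are idle.

Let $\nu_t=i-1$ in gadget $i$ and $\nu_t=i$ in corridor $i$. The block conditions include
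$$X\ge i-\sigma\ \text{ in period }P+1\text{ of gadget }i,\qquad X\ge n+W\ \text{ in the first period of corridor }n.\tag{4}$$
These imply $X_t\ge\nu_t-\sigma$ for all $t$, which in turn implies all the other block conditions. By (1) and Lemma 1, the problem restricted to $X_T\le G-4$ is to minimize
$$\Phi(X)=K\,|\{t:x_t>0\}|+h\sum_t(X_t-\nu_t)+\text{(sum of penalties)}$$
subject to (4).

*Regular plans.* Let $i+z_i$ be the value of $X$ in the first period of corridor $i$, and let $z_0=0$. Call a feasible $X$ *regular* if all $z_i\le\epsilon$ and its lots consist of exactly one in each gadget, placed in period $1$ or in period $P+1$. In the first case the lot is *early* and we set $\xi_i=1$. In the second it is *late* and we set $\xi_i=0$.

Consider gadget $i$ of a regular plan, with $z=z_{i-1}$ and $z'=z_i$. The last two columns of the table are lower bounds on the penalties. Indeed, the third row is exact once $\epsilon\le g/(2a)$, and the other entries arise by dropping terms from maxima. All entries are exact if $z,z'\in[0,\sigma]$.

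The holding term of the gadget is $hz+h(P+2)(1+z')$ for an early lot and $h(P+1)z+2h(1+z')$ for a late lot. Add the table entries, and use $hP=Qa+g$ and $\max\{u,v\}=(u+v+|u-v|)/2$. In both cases the result is
$$c_i+\Big(h-\frac g2\Big)z+\Big(2h-\frac g2\Big)z'+\frac g2\,|z'-z-\xi_iw_i|,$$
where $c_i=2h+(2Q-1)a+ab+g(1-w_i)/2+2g\sigma$.

By (3), corridor $i<n$ contributes at least $Na\sigma+(g-3h)z_i$, with equality if $z_i\le\sigma$. Corridor $n$ contributes $h\ell z_n$. The linear terms in $z_1,\dots,z_{n-1}$ therefore cancel. Put
$$\kappa=2h-\frac g2+h\ell>0,\qquad\Phi^*=nK+\sum_ic_i+(n-1)Na\sigma+\kappa W.$$
Every regular plan satisfies
$$\Phi(X)\ge\Phi^*+\kappa(z_n-W)+\frac g2\sum_{i=1}^n|z_i-z_{i-1}-\xi_iw_i|,\tag{5}$$
with equality if all $z_i\in[0,\sigma]$.

If $\sum_i\xi_iw_i=W$ for some $\xi\in\{0,1\}^n$, then taking the partial sums as $z_i$ gives a regular plan of value $\Phi^*$. Conversely, $z_n\ge W$ by (4). So (5) shows that a regular plan of value at most $\Phi^*$ has $\sum_i\xi_iw_i=W$. It remains to choose the parameters so that an optimal plan of value at most $\Phi^*$ must be regular.

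*The number and size of the lots.* Since $\sigma T\le1$, there is a constant $c$, independent of $K$ and $\ell$, with $\Phi^*+h\le nK+cn$. Set $K=cn+1$, and take the least $j$ with $h\ell\epsilon\ge(n+1)K$. Then $T=O(n^3)$.

The value of (1) corresponding to $\Phi^*$ does not depend on $G$. Choose $G\ge n+5$ so that $h(G-4)$ exceeds it. This excludes plans with $X_T>G-4$, and the instance has polynomial size.

Let $X$ be optimal with $\Phi(X)\le\Phi^*$. The penalties are nonnegative and $X_t-\nu_t\ge-\sigma$, so
$$K\,|\{t:x_t>0\}|+h\sum_t(X_t-\nu_t)^+\le\Phi^*+h<(n+1)K.$$
Hence there are at most $n$ lots. As $X$ is nondecreasing, we also get $h\ell z_i<(n+1)K$, and so $z_i\le\epsilon$. Thus there are exactly $n$ lots, and the $i$th raises $X$ from $i-1+z_{i-1}$ to $i+z_i$. Its size is at least $\frac12$.

*The timing of the lots.* Let $\tau$ be the period of the $i$th lot in the numbering of gadget $i$, with negative numbers for the preceding corridor. By (4), $\tau\le P+1$. Moving the lot to period $1$ preserves (4). We show that it lowers $\Phi$ unless $\tau\in\{1,P+1\}$.

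If $\tau\le0$, the move saves at least $(1-\tau)h/2$ in holding cost. It changes at most $1-\tau$ penalties, and each of them is at most $2a\sigma$ afterwards. This is a strict improvement when $\epsilon<h/(4a)$.

If $2\le\tau\le P$, let $E(\tau)$ be the saving, computed from the penalty formulas of Lemma 1. It is a continuous function of $(z_{i-1},z_i,\sigma,w_i)$ and does not otherwise depend on $i$ or $n$. When these four arguments are zero,
$$E(\tau)=a\min\{\lfloor\tau/2\rfloor,Q\}+\frac g2\,\mathbb I_{\tau\ge2Q+2}+\frac g2\,\mathbb I_{\tau\ge2Q+4}-h(\tau-1).$$
By (2), this value is

- at least $(a-2h)\lfloor\tau/2\rfloor>0$ for $\tau\le2Q+1$;
- at least $Qa-h(2Q+2)\ge4h$ for $\tau\in\{2Q+2,\,2Q+3\}$;
- equal to $h(P+1-\tau)\ge h$ for $\tau\ge2Q+4$.

All four arguments are at most $\epsilon$ in absolute value, so $E(\tau)>0$ for small $\epsilon$. Hence $X$ is regular. $\square$

## 4 Dynamic program for the special case: The discount is at most $\Delta^*$

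### 4.1 Characterization of an optimal solution

We now assume that $\Delta\le\Delta^*$ and that $f^m$ is a set-up plus a linear term. The algorithm of [2] rests on the fact that every remanufacturing lot but the last can be made to empty the return inventory. With a discount this can fail. We show that the lots which leave returns behind cannot form long chains of dependent quantities. As in [2,5,13], we work with extreme solutions.

Replacing $X_t$ by $\min\{X_t,\mathcal D_T\}$ keeps a plan feasible and does not raise its cost. We may therefore restrict attention to the polytope of plans with $X_T\le\mathcal D_T+1$. The cost is concave, so its minimizers form a union of faces. Among them, fix a vertex $(X,Y)$ that minimizes $\sum_t(X_t-Y_t)$. This choice gives $X_T\le\mathcal D_T$.

**Definition 2** An *$X$-segment* is a maximal interval of periods on which $X$ is constant, and that constant is its *value*. We define $Y$-segments in the same way. A period $t$ is *tight* if $q_t=0$. The *segment graph* has an edge for each tight period, joining the $X$-segment and the $Y$-segment that contain it. Furthermore:

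1. An *anchor* is an $X$-segment of value $0$, or a $Y$-segment with value in $V_0:=\{\mathcal R_0,\dots,\mathcal R_T\}$.
2. A $Y$-segment is *open* if it is neither an anchor nor the last $Y$-segment.
3. An $X$-segment is *free* if it is not an anchor and all its neighbours are open.

An open segment starts with a lot, is followed by a lot, and has $p_t>0$ throughout.

**Lemma 2** *Every component of the segment graph contains an anchor.*

*Proof.* Suppose a component has none. Add $\epsilon$ to the values of its $X$-segments and subtract $\epsilon$ from those of its $Y$-segments. Tight periods stay tight, and every other constraint that is affected has slack. The change is feasible for small $\epsilon$ of either sign, which is impossible at a vertex. $\square$

**Lemma 3** *No $Y$-segment is adjacent to two different free $X$-segments.*

*Proof.* Suppose $I$ is such a segment. Then $I$ is open and has at least two periods. In each of two cases we lower $\sum_t(X_t-Y_t)$ without raising the cost, which contradicts the choice of the plan.

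*Case $\Delta\le2\eta$.* Raise $Y$ by a small $\epsilon$ on $I$. This moves $\epsilon$ units from the lot after $I$ to the lot at its start. The plan stays feasible, and (1) changes by at most $(\Delta-\eta|I|)\epsilon\le0$.

*Case $\Delta\le\eta+2h$.* Let $J$ be the interval from the start of the earlier free segment to the end of the later one. Any $X$-segment between the two lies inside $I$. So every tight period of $J$ lies in an open segment.

Call a maximal interval of periods covered by open segments a *run*, and suppose that $k$ runs meet $J$. Consecutive runs are separated by at least one period, and the run containing $I$ has at least two periods in $J$. Therefore $|J|\ge2k$.

Lower $X$ by a small $\epsilon$ on $J$, and raise $Y$ by $\epsilon$ on each of the $k$ runs. The runs cover all tight periods of $J$, so the plan stays feasible.

The first manufacturing lot of $J$ shrinks by $\epsilon$, and the lot following $J$, if there is one, grows by $\epsilon$. Hence the manufacturing cost does not rise, while $h\sum_tX_t$ falls by $h|J|\epsilon\ge2kh\epsilon$. On each run we move $\epsilon$ units between two remanufacturing lots and lower the return inventory in at least one period. This costs at most $(\Delta-\eta)\epsilon\le2h\epsilon$ per run. In total, (1) does not rise. $\square$

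For $k\ge0$ define $V_{k+1}=V_k\cup\{\mathcal D_t-v:t\in[T],\ v\in V_k\}$. Then $|V_k|\le(T+1)^{k+1}$.

**Lemma 4** *All $X_t$ and $Y_t$ belong to $V_{10}$.*

*Proof.* Take any segment and a shortest path from it to the set of anchors, which exists by Lemma 2. An $X$-segment on the path that is not free is of one of two kinds.

- It is an anchor or is adjacent to one. Only the final $X$-segment on the path can be of this kind.
- It is adjacent to the last $Y$-segment. Any two such segments are at distance two. So the path contains at most two of them, and no other $X$-segment lies between them on the path.

By Lemma 3, two successive $X$-segments on the path are never both free. So there is at most one free segment before those of the second kind and at most one after them. The path thus has at most five $X$-segments and at most ten edges.

Anchors have values in $V_0$, and the two values joined by a tight period $t$ sum to $\mathcal D_t$. The claim follows by walking back along the path. $\square$

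### 4.2 Dynamic programming algorithm

The following recursion also applies to time dependent costs.

**Lemma 5** *Let $V$ be a finite set of nonnegative numbers containing $0$. A cheapest plan with all $X_t,Y_t\in V$ can be found with $O(T|V|^3)$ arithmetic operations and cost evaluations.*

*Proof.* For $u,v\in V$, let $F_t(u,v)$ be the least cost of periods $1,\dots,t$ over such plans with $X_t=u$ and $Y_t=v$. Set $F_0(0,0)=0$, and $F_0=\infty$ elsewhere. With all arguments in $V$, compute
$$H_t(u,v')=\min_{u'\le u}\{F_{t-1}(u',v')+f_t^m(u-u')\},$$
$$F_t(u,v)=\min_{v'\le v}\{H_t(u,v')+f_t^r(v-v')\}+h_t^m(u+v-\mathcal D_t)+h_t^r(\mathcal R_t-v),$$
except that $F_t(u,v)=\infty$ if $v>\mathcal R_t$ or $u+v<\mathcal D_t$. The optimum is $\min_{u,v}F_T(u,v)$. There are $O(T|V|^2)$ entries, and each takes $O(|V|)$ operations. $\square$

**Theorem 2** *Suppose that costs are time invariant, $h^r\ge h^m$, $f^m$ is a set-up plus a linear term, and $f^r$ has discount at most $\Delta^*$. Then ELSR can be solved in polynomial time, with all costs part of the input.*

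*Proof.* Apply Lemma 5 to the nonnegative elements of $V_{10}$. By Lemma 4 the result is optimal. $\square$

The resulting bound is $O(T^{34})$ operations. It serves only to classify the problem, and we have not tried to lower its degree. Theorems 1 and 2 together give the threshold.

**Corollary 1** *Fix rationals $h^r\ge h^m>0$ and $\delta\ge0$. Consider ELSR with time invariant costs, a set-up plus linear manufacturing cost, and a concave remanufacturing cost of discount at most $\delta$. It is polynomially solvable if $\delta\le\max\{h^r+h^m,\,2(h^r-h^m)\}$, and NP-hard otherwise.*

The form of $f^m$ was used only in the second case of Lemma 3. So for $\Delta\le2(h^r-h^m)$ the algorithm allows any nondecreasing concave $f^m$. When $h^r\ge3h^m$, Corollary 1 therefore also holds with such manufacturing costs.

### 4.3 An approximation scheme for arbitrary discounts

A different set $V$ turns the same recursion into an approximation scheme. We combine geometric rounding, a standard device, with the extreme point argument for bounded inventories that goes back to Love [6].

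**Theorem 3** *Let the production costs be time dependent, nondecreasing and concave. Suppose that $h_t^r\ge\rho h_t^m$ for all $t$, where $0<\rho\le1$. For $0<\epsilon\le1$, a plan costing at most $1+\epsilon$ times the optimum can be found with $O(T^4(\rho\epsilon)^{-3}\log^3(U+2))$ arithmetic operations and cost evaluations, where $U=\max\{\mathcal D_T,\mathcal R_T\}$.*

*Proof.* ELSR is a concave cost network flow problem with integer data, and its extreme flows are integral [1]. So it has an integral optimal plan $(X,Y)$, and we may take $X_T\le\mathcal D_T$. Let $\gamma=\rho\epsilon/2$ and
$$\Lambda=\{0,\mathcal D_T\}\cup\{\mathcal R_t,\ \mathcal D_t-\mathcal R_t:t\in[T]\},\qquad\psi(v)=v+\gamma\operatorname{dist}(v,\Lambda).$$
The map $\psi$ is nondecreasing and $(1+\gamma)$-Lipschitz. It fixes $\Lambda$ and satisfies $\psi(v)\ge v$. Hence $(\psi(X),\psi(Y))$ is a feasible plan with $\psi(X_T)\le\mathcal D_T$.

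In this plan each production quantity grows by a factor of at most $1+\gamma$, and by concavity so does its cost. Return inventories do not grow. Moreover,
$$\operatorname{dist}(Y_t,\Lambda)\le p_t,\qquad\operatorname{dist}(X_t,\Lambda)\le X_t-(\mathcal D_t-\mathcal R_t)=p_t+q_t.$$
So the serviceable holding cost in period $t$ grows by at most
$$\gamma h_t^m(2p_t+q_t)\le\epsilon(h_t^rp_t+h_t^mq_t).$$
The new plan therefore costs at most $1+\epsilon$ times the optimum.

Let $V$ consist of the numbers in $[0,U]$ of the form $\lambda$ or $\lambda\pm(1+\gamma)^k$, with $\lambda\in\Lambda$ and $k\ge0$ an integer. Then $|V|=O(T\gamma^{-1}\log(U+2))$.

For every integer $v\in[0,U]$, the set $V$ meets $[v,\psi(v)]$. This is clear if $v\in\Lambda$. Otherwise let $\lambda\in\Lambda$ be nearest to $v$, at distance $d\ge1$. If $\lambda<v$, add to $\lambda$ a power of $1+\gamma$ in $[d,(1+\gamma)d]$. If $\lambda>v$, subtract from it a power in $[d/(1+\gamma),d]$.

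Write $\bar v$ for the least element of $V$ that is at least $v$. Consider the polytope of nondecreasing sequences $X',Y'$ with
$$\bar X_t\le X'_t\le\mathcal D_T,\qquad\bar Y_t\le Y'_t\le\mathcal R_t\qquad(t\in[T]).$$
All its points are feasible plans, and it contains $(\psi(X),\psi(Y))$. The concave cost is minimized over it at a vertex.

At a vertex, every maximal constant stretch of $X'$ or $Y'$ meets one of the displayed bounds, since otherwise it could be shifted both up and down. All coordinates of the vertex thus lie in $V$, and Lemma 5 finds a plan that is at least as cheap. $\square$

For fixed $\rho$ this is an FPTAS. The case $\rho=1$ covers all the hard instances of Theorem 1.

## 5 Conclusion and open problems

We considered time invariant costs with $h^r\ge h^m>0$ and a set-up plus linear manufacturing cost. Unless P=NP, the largest remanufacturing discount that keeps this case tractable is exactly $\max\{h^r+h^m,\,2(h^r-h^m)\}$. Beyond it, one price break makes the problem NP-hard, although an FPTAS remains available.

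Three questions are not answered here. The first is whether the tractable side has an exact algorithm of low degree. The second concerns general concave manufacturing costs with $h^r<3h^m$, for which our results only place the threshold between $2(h^r-h^m)$ and $h^r+h^m$. The third is the question in [2] of an FPTAS for time invariant costs, which Theorem 3 settles only when $h^m/h^r$ is polynomially bounded.
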